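# AN ARCSINE LAW FOR THE TD3 UPDATE OF A ReLU ACTOR ON AN EXPANDING CIRCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem explains why TD3 can work when the action value has no gradient. For a smooth actor on a hyperbolic attractor, the mean update is the normalised gradient of the return up to $O(\sigma^2)$, where $\sigma$ is the target noise, uniformly in the discount $\gamma$. We show that a ReLU actor can lose both the rate and the uniformity. We work on the circle, with dynamics $ms+a$, a unimodal reward, a uniform reset and an exact critic. The actor has one hidden layer and an expanding loop, and its parameters are drawn from an arbitrary density. If every slope of the loop exceeds $1/\gamma$, the error is $\sigma^{\alpha_1+o(1)}$ in probability, where $\alpha_1<1$ is the discount rate divided by the Lyapunov exponent. When $\gamma\to1$ and $\sigma\to0$ with $\sigma^{\alpha_1}\to\rho\in(0,1)$, the update of the actor's output offset has the wrong sign with limiting probability $\mathbb E[\arcsin\rho]/\pi$. No rule that is insensitive to parameter changes much smaller than $\sigma$ does better. In the same limit, this component of the update follows the chord of the return over a distance $\sigma$.

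## 1 INTRODUCTION

DDPG [2] and TD3 [3] train a deterministic actor $\mu_\theta$ by pushing its output up the slope of a critic. TD3 perturbs the actions in its targets by a noise of width $\sigma$. Leaving aside the minimum over twin critics, an exact critic is then $Q_\sigma$, the action value of the actor played with that noise. Averaged over the discounted distribution $p$ of visited states, the update is

$$g=\mathbb E_{s\sim p}\big[\nabla_\theta\mu_\theta(s)\,\partial_aQ_\sigma(s,\mu_\theta(s))\big].\tag{1}$$

It is meant to estimate $G=(1-\gamma)\nabla_\theta J$, where $J$ is the return and $\gamma$ the discount [4].

A recent paper [1] shows that the noiseless action value can lack a derivative at almost every state. Its Hölder exponent there is $\alpha_1=\log(1/\gamma)/\lambda$, with $\lambda$ the largest Lyapunov exponent of the closed loop. Theorem 5 of that paper explains why the method survives: on a hyperbolic attractor,

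$$g=G+O(\sigma^2),\qquad\text{with a constant independent of }\gamma.\tag{2}$$

That theorem requires seven derivatives of the actor. All 42 actors measured in [1] are ReLU networks.

We show that Eq. 2 does not extend to ReLU actors, and we find what replaces it in a family of one-dimensional systems. Eq. 2 comes from an integration by parts, which moves the derivative from the rough value to the smooth density of states. A ReLU unit spoils that density. The loop stretches the two sides of a kink by different factors, so the density jumps at the image of the kink and at every later point of its orbit. The derivative of a jump is a point mass. The integration by parts therefore reads the value at single states, where its roughness is not averaged away.

What it reads is a sum of rewards along the orbit of each kink. The gradient counts this sum until the discount ends it. The update counts it only until the noise has spread over the circle. That takes $T\approx\log(1/\sigma)/\lambda$ steps, by which time the discount has fallen to $\gamma^T\approx\sigma^{\alpha_1}$. For random parameters the centred rewards behave like the steps of a random walk. In the limit of Section 4 the update thus sees a fraction $1-\sigma^{2\alpha_1}$ of the variance of the gradient, and the chance of a wrong sign follows.

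Earlier work in reinforcement learning studies the roughness of the return [5] and its smoothing by noise [6, 7]. The work closest to ours concerns piecewise expanding unimodal maps. Baladi [8] and Baladi and Smania [9] traced the failure of linear response to the jumps of the invariant density. The resulting power series along the orbit of the turning point is studied in [8, 10], and our formula for $G$ is its discounted counterpart. Schnellmann [11] proved an invariance principle for that orbit as a function of one parameter. De Lima and Smania [12] reduced difference quotients of stationary averages to sums stopped at a separation time and obtained a central limit theorem; the law of the iterated logarithm is treated in [13]. We borrow the description by jumps and the stopped sums. The response theorems of [12, 13] concern one turning point in a transversal family, without noise or discount. What we add is the comparison with a noisy critic, its exact exponent, a joint law for any number of kinks with transversality proved, and a lower bound for a whole class of updates.

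We first find the exponent of the error at a fixed discount, and deduce that the constant in Eq. 2 cannot be controlled by the slopes of a smooth actor (Section 3). We then prove the arcsine law, its optimality among rules of the same resolution, and the agreement of the update with a chord of the return (Section 4). All results concern loops with one expanding coordinate.

## 2 Setting

The state $s$ lies on the circle $\mathbb T=\mathbb R/\mathbb Z$, the action is real, and $F(s,a)=ms+a \bmod 1$ for an integer $m\ge2$. With a cosine reward this is the example of [1, Appendix B.3], rescaled and wrapped on the circle. The actor has $K\ge2$ ReLU units,

$$\mu_\theta(s)=b+\sum_{i=1}^Kw_i\big[(s-c_i)_++c_is\big],\qquad 0\le s\le1,\qquad\sum_iw_i=0.\tag{3}$$

The linear terms and the constraint match the value and the slope at $0$ and $1$. Every non-constant continuous piecewise affine function on the circle has this form once the origin is placed off its kinks.

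We call $b$ the offset and the $c_i$ the kinks. The parameter is $\theta=(b,w_1,\dots,w_{K-1},c_1,\dots,c_K)\in\mathbb R^{2K}$, and $g_b$, $G_b$ are the components of $g$, $G$ along the offset. The closed loop is $f(s)=ms+\mu_\theta(s)$, with smallest slope $\Lambda_{\min}$ and largest slope $\Lambda$. The following assumption holds throughout.

**Assumption 1.** *The reward $r(s)$ is Lipschitz and not constant, and the circle is the union of two arcs on each of which it is monotone. The initial state is uniform. The noise $\zeta$ has a density of bounded variation and bounded support. The parameter lies in the open set $\Theta$ on which $0<c_1<\dots<c_K<1$, every $w_i\ne0$, and $\Lambda_{\min}>1$.*

With independent copies $\zeta_n$ of the noise, put

$$V_\sigma(s)=\sum_{n\ge0}\gamma^n\,\mathbb E\,r(y_n),\qquad y_0=s,\quad y_{n+1}=f(y_n)+\sigma\zeta_n,$$

and $Q_\sigma(s,a)=r(s)+\gamma V_\sigma(F(s,a))$. The noiseless value is $V=V_0$, and $J=\int V\,ds$. For $\sigma>0$ the Bellman equation makes $V_\sigma$ Lipschitz, so Eq. 1 is defined. As in [1], $p$ is the discounted density of the noiseless states. The loop has a unique invariant density $h$ of bounded variation (Appendix A), and we set

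$$\bar r=\int rh\,ds,\qquad\lambda=\int h\log f'\,ds,\qquad\alpha=\frac{\log(1/\gamma)}{\log\Lambda},\qquad\alpha_1=\frac{\log(1/\gamma)}{\lambda}.$$

A *random parameter* is drawn from any fixed density on $\Theta$. The vectors $g$ and $G$ are exact functions of $\theta$, with no sampling error and no error in the critic.

The loops of [1] are injective, and ours can be made so. Add a coordinate $z\in\mathbb C$ that moves by $z\mapsto\varepsilon z+e^{2\pi is}$ and that neither the actor nor the reward reads. For small $\varepsilon$ the loop is injective on $|z|\le2$, and $J$, $g$ and $G$ are unchanged. Rounding off the kinks then gives a Smale–Williams solenoid, a standard hyperbolic attractor.

## 3 How far the update is from the gradient

### 3.1 The average over states reads the orbits of the kinks

For each kink write

$$x_n^i=f^n(c_i),\qquad P_n^i=f'(x_1^i)\cdots f'(x_n^i),\qquad\Delta_i=\frac1{f'(c_i+)}-\frac1{f'(c_i-)}\ne0,$$

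with $P_0^i=1$. Let $X=\nabla_\theta\mu_\theta$, let $X_k^i=X(x_k^i)$ for $k\ge1$, and let $X_0^i$ be the gradient of $\theta\mapsto x_1^i$. We write $D$ for the distributional derivative in the state.

The kink creates a jump of $p$ at $x_1^i$. Each further step moves this jump along the orbit, multiplies it by $\gamma$ and divides it by the slope.

**Proposition 1 (One measure for both vectors).** *The return is continuously differentiable on $\Theta$. With $\omega=D(pX/f')$,*

$$G=-\gamma\int V\circ f\,d\omega,\qquad g=-\gamma\int V_\sigma\circ f\,d\omega.\tag{4}$$

*If no $x_n^i$ with $n\ge1$ is a kink, then $p$ is continuous at the kinks and*

$$\omega=\sum_{i=1}^Kp(c_i)\Delta_i\sum_{k\ge0}\gamma^k\frac{X_k^i}{P_k^i}\,\delta_{x_k^i}+\frac{pX'}{f'}\,ds,\tag{5}$$

*where $X'$ is the derivative between the kinks (proof in Appendix B.1).*

### 3.2 The exponent of the error

By Eq. 4 the error is the integral of $V_\sigma-V$ against a measure with atoms. At an atom, the noisy and noiseless trajectories stay together for about $\log(1/\sigma)/\lambda$ steps. The rewards after that have total weight $\sigma^{\alpha_1+o(1)}$, which gives an upper bound.

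For the lower bound we move $\theta$ by slightly less than $\sigma$. The update hardly notices the move, while the gradient varies with the rough value at each kink. The kinks move independently, so their contributions rarely cancel.

**Theorem 1 (Exponent of the error).** *Fix $\gamma$ and let $\sigma\to0$.*

*(a) At every $\theta$ with $\gamma\Lambda>1$, $|g-G|=O(\sigma^\alpha)$.*

*(b) At almost every $\theta$ with $\gamma\Lambda_{\min}>1$, $|g-G|\le\sigma^{\alpha_1-o(1)}$.*

*(c) For a random parameter with $\gamma\Lambda_{\min}>1$ almost surely,*

$$\frac{\log|g_b-G_b|}{\log\sigma}\longrightarrow\alpha_1(\theta)<1\qquad\text{in probability}\tag{6}$$

*(proof in Appendix B.3).*

By (b) and (c), the norm of the whole error has exponent $\alpha_1$ in probability too. The theorem also limits what can be proved for smooth actors.

**Corollary 1 (Smooth actors).** *Let $\gamma m>1$, $\beta>\log(1/\gamma)/\log m$ and $\varepsilon\in(0,1)$. There are no constants $C,\sigma_0>0$ such that $|g_b-G_b|\le C\sigma^\beta$ for all $\sigma\le\sigma_0$ and all infinitely differentiable actors $b+\mu(s)$ with $|\mu'|\le\varepsilon$ (proof in Appendix B.4).*

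## 4 Which way the update points

When $\alpha_1$ is small, $\sigma^{\alpha_1}$ stays far from zero even for a tiny noise. We study this regime through the limit

$$\gamma\to1,\qquad\sigma\to0,\qquad\log\frac1\gamma\,\log\frac1\sigma\to u\in(0,\infty),\tag{7}$$

in which $\sigma^{\alpha_1}\to\rho(\theta)=e^{-u/\lambda(\theta)}\in(0,1)$.

### 4.1 The noise cuts each orbit in two

For small $\delta$, let the separation time $T_i(\delta)$ be the largest $n$ with $\delta P_n^i\le(\log\frac1\delta)^{-3}$. Put $\tau_i=\sum_{k\ge0}X_k^i/P_k^i\in\mathbb R^{2K}$.

**Proposition 2 (A sum and its beginning).** *At almost every $\theta$, uniformly in $\gamma$ and in small $\sigma$,*

$$\begin{aligned}G&=-\sum_ip(c_i)\Delta_i\,\tau_i\sum_{n=1}^{\infty}\gamma^n\big(r(x_n^i)-\bar r\big)+O(1),\\ g&=-\sum_ip(c_i)\Delta_i\,\tau_i\sum_{n=1}^{T_i(\sigma)}\gamma^n\big(r(x_n^i)-\bar r\big)+O\big(\log\log\tfrac1\sigma\big)\end{aligned}\tag{8}$$

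*(proof in Appendix C.1).*

### 4.2 The arcsine law

For a random parameter the $K$ sums in Eq. 8 behave like independent discounted random walks. The part after the separation time carries a fraction $\rho^2$ of the variance.

**Theorem 2 (Arcsine law).** *There is a $2K\times K$ matrix $A(\theta)$, of rank $K$ almost everywhere, such that for a random parameter, in the limit of Eq. 7 and jointly with $\theta$,*

$$\sqrt{1-\gamma^2}\;\big(g,\;G-g\big)\ \Longrightarrow\ \big(\sqrt{1-\rho^2}\,AZ,\;\rho\,AZ'\big),\tag{9}$$

*where $Z,Z'$ are standard Gaussian vectors in $\mathbb R^K$, independent of each other and of $\theta$. Moreover,*

$$\mathbb P\big(g_bG_b<0\big)\longrightarrow\frac1\pi\,\mathbb E\big[\arcsin\rho(\theta)\big].\tag{10}$$

*The probability that $g\cdot G<0$ has a positive limit, which tends to $1/2$ as $u\to0$ (proof in Appendix C.3).*

In this limit the error $G-g$ grows like $(1-\gamma)^{-1/2}$, whereas Eq. 2 would send it to zero.

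For $m=2$, small weights and $\gamma=0.99$, the exponent $\alpha_1$ is close to $0.0145$. This is within the range $0.01$ to $0.40$ reported at that discount in [1, Table 1]. At this exponent $\pi^{-1}\arcsin\sigma^{\alpha_1}$ is $0.29$ for $\sigma=10^{-7}$, and it reaches $0.05$ only below $\sigma=10^{-55}$. These are values of the limiting formula; we prove no rate of convergence to it.

### 4.3 No rule of the same resolution does better

The late part of each orbit is decided by digits of $\theta$ finer than $\sigma$. A method that does not respond to those digits cannot predict it.

**Definition 1 (Resolution).** A *rule* is a family of measurable functions $\xi=\xi_{\gamma,\sigma}:\mathbb R^{2K}\to\{-1,1\}$. Let $U$ be uniform on $[-1,1]^{2K}$ and independent of the random parameter. The rule has *resolution $\sigma$* if, in the limit of Eq. 7,

$$\mathbb P\big(\xi(\theta+\sigma^\beta U)\ne\xi(\theta)\big)\to0\qquad\text{for every }\beta>1.$$

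For example, any function of the parameters rounded to a grid of mesh $\sigma$ has resolution $\sigma$. It may use the exact model and unlimited computation.

**Theorem 3 (Lower bound for every rule).** *For a random parameter, in the limit of Eq. 7, every rule of resolution $\sigma$ satisfies*

$$\liminf\mathbb P\big(\xi\,G_b<0\big)\ge\frac1\pi\,\mathbb E\big[\arcsin\rho(\theta)\big].$$

*The sign of $g_b$ has resolution $\sigma$ and attains the bound (proof in Appendix C.3).*

### 4.4 The update follows a chord

Moving the offset by $\sigma$ cuts the orbits at the same time as the noise does. Let $e_b$ be the unit vector of the offset.

**Theorem 4 (The chord).** *For a random parameter, in the limit of Eq. 7, and for either choice $t=\pm\sigma$,*

$$\frac{(1-\gamma)\big(J(\theta+te_b)-J(\theta)\big)}{t\,g_b}\longrightarrow1\qquad\text{in probability}$$

*(proof in Appendix C.3).*

A step of length $\sigma$ in the offset, in the direction of the update, therefore raises the return with probability tending to one. An infinitesimal step in that direction lowers it with the probability of Eq. 10.

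## 5 Conclusion

The smoothness of the actor cannot be dropped from Theorem 5 of [1]. For random ReLU actors on the circle whose loops have all slopes above $1/\gamma$, the error has exponent $\alpha_1$ in place of $2$. When the discount tends to one with $\sigma^{\alpha_1}$ held fixed, the sign error in the offset obeys an arcsine law that no rule of the same resolution improves. The update remains informative about the return at the scale of the noise, so these results do not say that training fails. They concern parameters drawn from a density, and do not describe the parameters a training run selects. In higher dimension a kink is a hypersurface, along which the value is averaged again, and we make no claim about that case or about the locomotion benchmarks.

## A Proofs of Section 2

Write $\operatorname{var}q$ for the total mass of $|Dq|$, and $\|q\|=\operatorname{var}q+\|q\|_1$. The letter $f$ also denotes the lift of the loop to $\mathbb R$. The transfer operator is $\mathcal Lq(y)=\sum_{f(s)=y}q(s)/f'(s)$, so that

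$$D\mathcal Lq=f_*D(q/f'),\qquad p=(1-\gamma)\sum_{n\ge0}\gamma^n\mathcal L^n1 .$$

Its noisy version is $\mathcal L_\sigma q=\mathbb E\,\mathcal Lq(\cdot-\sigma\zeta)$. A hat marks a quantity evaluated at a nearby parameter $\hat\theta$. In this appendix constants are uniform in $\sigma\in[0,1]$ and on compact subsets of $\Theta$.

For $q$ of bounded variation and Lipschitz $\phi$, integration by parts gives

$$\int qX\,\phi'\circ f\,ds=-\int\phi\circ f\;D(qX/f').\tag{11}$$

Integrate this along the segment from $\theta$ to $\hat\theta=\theta+v$:

$$\int q\,(\phi\circ\hat f-\phi\circ f)\,ds=-\int_0^1\Big[\int\phi\circ f\;D\big(q\,v\cdot X/f'\big)\Big]_{\theta+tv}dt.\tag{12}$$

Here $q$ and $\phi$ are held fixed. The measures on the right have total variation at most $C|v|\|q\|$, so Eq. 12 extends from smooth to continuous $\phi$.

The next lemma combines the arguments of [14, 15, 16].

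**Lemma 1 (Mixing and stability).**

*(i) On $\mathbb R$, and on $\mathbb R/M\mathbb Z$ for every integer $M\ge1$,*

$$\operatorname{var}(q/f')\le\Lambda_{\min}^{-1}\operatorname{var}q+C_0\|q\|_1.\tag{13}$$

*(ii) There is $\kappa<1$ with $\|\mathcal L_\sigma^nq\|\le C\kappa^n\|q\|$ whenever $\int q=0$. The powers of $\mathcal L_\sigma$ are uniformly bounded, and $\mathcal L_\sigma$ has a unique invariant density $h_\sigma$ of bounded variation, with $h_\sigma\ge1/C$.*

*(iii) $\|(\mathcal L_\sigma^n-\mathcal L^n)q\|_1\le Cn\sigma\|q\|$ and $\|(\hat{\mathcal L}^n-\mathcal L^n)q\|_1\le Cn|\hat\theta-\theta|\|q\|$. Also $\|h_\sigma-h\|_1\le C\sigma^{1/2}$ and $\|\hat h-h\|_1\le C|\hat\theta-\theta|^{1/2}$. In particular $\lambda$ is continuous.*

*Proof.* **(i)** Between kinks, $|D(q/f')|=|Dq|/f'$. At a kink let $l_1<l_2$ be the two values of $1/f'$, and let $q_1,q_2$ be the corresponding limits of $q$. The jump of $q/f'$ is at most $l_2|q_2-q_1|+(l_2-l_1)|q_1|$. If $I$ is the adjacent open half of the arc on side 1, then $|q_1|\le|Dq|(I)+|I|^{-1}\int_I|q|$. The total coefficient of $|Dq|$ on $I$ is thus $l_2\le\Lambda_{\min}^{-1}$. These half arcs are disjoint, and summing gives Eq. 13.

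**(ii)** Put $C_1=C_0/(1-\Lambda_{\min}^{-1})$. Averaging translates does not increase variation, so

$$\operatorname{var}\mathcal L_\sigma^nq\le\Lambda_{\min}^{-n}\operatorname{var}q+C_1\|q\|_1.\tag{14}$$

The same bound holds for densities pushed forward by $f^n$ on $\mathbb R$.

Choose an integer $M\ge\max(4,16C_1)$ and $n$ with $\Lambda_{\min}^n\ge M$. If $q\ge0$ and $\operatorname{var}q\le8C_1\|q\|_1$, then $q\ge\|q\|_1/2$ on one of $M$ equal arcs. For every realisation of the noise, $n$ steps spread that arc over the circle. Hence $\mathcal L_\sigma^nq\ge\eta\|q\|_1$, with $\eta=\Lambda^{-n}/2$.

Now let $\int q=0$. If $\operatorname{var}q\le4C_1\|q\|_1$, apply the last bound to the positive and negative parts of $q$ to get $\|\mathcal L_\sigma^nq\|_1\le(1-\eta)\|q\|_1$. Otherwise Eq. 14 halves the variation. In both cases, by Eq. 14, the norm $\|q\|_1+\frac{\eta}{2C_1}\operatorname{var}q$ contracts by the factor $\max(3/4,1-\eta/2)$. This gives the decay, and $h_\sigma=\lim_j\mathcal L_\sigma^j1$. Since $\operatorname{var}h_\sigma\le C_1$, we have $h_\sigma\ge\eta$.

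**(iii)** For $n=1$ use the $L^1$ bound on translates of a function of bounded variation, and Eq. 12. Telescoping gives general $n$. For the invariant densities take $q=1$ and $n$ logarithmic in the size of the perturbation, and use (ii). □

We use two facts about a bounded, stationary, ergodic sequence of reverse martingale differences [18]. A sum of $n$ terms has fourth moment at most $Cn^2$, where $C$ depends only on the bound. Divided by $\sqrt n$, the sum converges in law to a centred Gaussian with the variance of one term.

**Lemma 2 (Sums under a fixed loop).**

*(i) If $\beta\Lambda_{\min}>1$, no Lipschitz $\phi$ on $\mathbb T$ makes $\phi-\beta\,\phi\circ f-r$ constant.*

*(ii) If $\psi$ has bounded variation and $\int\psi h=0$, then $\int|\sum_{j<n}\psi\circ f^j|^4ds\le C\|\psi\|^4n^2$.*

*(iii) Under $h\,ds$, the sum $n^{-1/2}\sum_{j<n}(r-\bar r)\circ f^j$ converges in law to $\mathcal N(0,\Sigma^2)$, with $\Sigma=\Sigma(\theta)>0$.*

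*Proof.* **(i)** Since $m\ge2$, one of the two arcs of Assumption 1 is mapped onto the whole circle. Changing the signs of $r$ and $\phi$ if necessary, let $r'\ge0$ there. Then $\phi'\ge\beta f'\,\phi'\circ f$ almost everywhere on that arc. The function $\phi$ is not constant, so $\operatorname{ess\,sup}\phi'$ is positive. The inequality makes it at least $\beta\Lambda_{\min}$ times itself, a contradiction.

**(ii) and (iii)** Following Gordin [17], put

$$\chi=h^{-1}\sum_{k\ge1}\mathcal L^k(\psi h),\qquad\psi_0=\psi-\chi\circ f+\chi.$$

By Lemma 1, $\|\chi\|\le C\|\psi\|$ and the loop is ergodic. Also $\mathcal L(\psi_0h)=0$, so the $\psi_0\circ f^j$ are reverse martingale differences under $h\,ds$. The two quoted facts give (ii) and the convergence in (iii).

If $\Sigma=0$, then $r-\bar r=\chi\circ f-\chi$, and this holds everywhere for the right-continuous version of $\chi$. A proper arc $[y,y']$ has $m^n$ disjoint preimages under $f^n$. On one of them $\chi$ varies by at most $m^{-n}\operatorname{var}\chi$. Telescoping along that preimage gives

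$$|\chi(y')-\chi(y)|\le m^{-n}\operatorname{var}\chi+\frac{\operatorname{Lip}(r)}{\Lambda_{\min}-1}|y'-y|.$$

Thus $\chi$ is Lipschitz, and $\phi=-\chi$ contradicts (i) with $\beta=1$. □

## B Proofs of Section 3

### B.1 Proof of Proposition 1

**The two formulas.** The formula for $g$ is Eq. 11 with $q=p$ and $\phi=V_\sigma$. The identities $p-\gamma\mathcal Lp=1-\gamma$ and $\hat V=r+\gamma\hat V\circ\hat f$ give the performance difference identity [19],

$$(1-\gamma)(\hat J-J)=\gamma\int p\,(\hat V\circ\hat f-\hat V\circ f)\,ds.\tag{15}$$

Apply Eq. 12 with $\phi=\hat V$ and let $\hat\theta\to\theta$. The values and the loops converge uniformly. The functions $pX/f'$ converge in $L^1$ with bounded variation, so their derivatives converge weakly as measures. This gives differentiability and the formula for $G$. By Lemma 1, $p$ is continuous in $L^1$ as a function of $\theta$, with locally bounded variation. The same argument then shows that $G$ is continuous.

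**The atoms.** Each $\mathcal L^n1$ is a step function that jumps only at points $x_k^i$ with $1\le k\le n$. Hence $Dp$ is carried by these orbits, and $p$ is continuous at the kinks. From $p=1-\gamma+\gamma\mathcal Lp$,

$$Dp=\gamma f_*(Dp/f')+\gamma\sum_ip(c_i)\Delta_i\delta_{x_1^i},\qquad\text{so}\qquad Dp=\sum_ip(c_i)\Delta_i\sum_{k\ge1}\frac{\gamma^k}{P_{k-1}^i}\delta_{x_k^i}.$$

The chain rule gives $X(c_i\pm)=X_0^i-f'(c_i\pm)\nabla_\theta c_i$. The jump of $X/f'$ at $c_i$ is therefore $\Delta_iX_0^i$, and the product rule gives Eq. 5. □

### B.2 The orbits of the kinks

Call $\theta$ *typical* if, for some $c_*>0$ and every $i$,

$$\operatorname{dist}\big(x_n^i,\{c_1,\dots,c_K\}\big)\ge c_*n^{-2}\quad(n\ge1),\qquad\frac1n\log P_n^i\to\lambda.\tag{16}$$

The next lemma is of the kind proved in [11]. The offset allows a short direct proof.

**Lemma 3 (Almost every parameter is typical).** *Fix the weights and the kinks, and let $\psi$ be $r$ or $\log f'$. For $1\le n<n'$, with a locally uniform constant,*

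$$\int_0^1\Big|\sum_{n\le k<n'}\Big(\psi(x_k^i)-\int\psi h\,ds\Big)\Big|^4db\le C(n'-n)^2.\tag{17}$$

*Almost every $\theta$ is typical.*

*Proof.* **The law of one point.** Drop the index $i$. The map $b\mapsto x_n$ lifts to a piecewise affine homeomorphism from $\mathbb T$ onto $\mathbb R/M_n\mathbb Z$, where $M_n=1+m+\dots+m^{n-1}$. For uniform $b$, the density of $x_n$ on this larger circle is $\pi_n=1/\partial_bx_n$.

We have $\pi_1=1$, and $\pi_{n+1}$ is obtained by applying the 1-Lipschitz function $t\mapsto t/(1+t)$ to $\pi_n/f'(x_n)$. Variation does not depend on the coordinate, so Eq. 13 gives $\operatorname{var}\pi_n\le C_1$.

Cut the circle of offsets into $M_n$ arcs $I$, on each of which $x_n$ makes one turn. Then

$$\sum_I\sup_I\pi_n\le1+C_1,\qquad|I|\le\Lambda_{\min}^{1-n}.\tag{18}$$

In particular, $x_n \bmod 1$ has density at most $1+C_1$.

**Short blocks.** Let $\varepsilon_0=\log\Lambda_{\min}/(2\log\Lambda)$ and suppose $n'-n\le\varepsilon_0n+1$. Choose one offset in each $I$, with loop $f_I$ and invariant density $h_I$. For $b\in I$ and $j\le\varepsilon_0n$,

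$$|x_{n+j}-f_I^j(x_n)|+\|h-h_I\|_1\le\epsilon_n:=C\Lambda_{\min}^{-n/2}.$$

The oscillation of $\psi$ within distance $\epsilon_n$ of $x_{n+j}$ has mean $O(\epsilon_n)$, because $\psi$ has bounded variation and $x_{n+j}$ has bounded density. Replacing $x_{n+j}$ by $f_I^j(x_n)$ and $h$ by $h_I$ therefore changes the sum by $O(n\epsilon_n^{1/4})=O(1)$ in $L^4$. After this replacement, Eq. 17 follows from Eq. 18 and Lemma 2(ii).

**Long blocks.** Split a longer block into short ones of geometrically growing length. Minkowski's inequality bounds its $L^4$ norm by $C\sqrt{n'}$, which is at most $C\sqrt{n'-n}$ for such a block.

Finally apply the Borel–Cantelli lemma and Fubini's theorem. The bounded densities give the first part of Eq. 16, and Eq. 17 for $\log f'$ gives the second. □

As in [20], we prove transversality by turning a linear relation into a fixed point of a transfer operator.

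**Lemma 4 (The kinks move independently).** *At a typical parameter, $\tau_1,\dots,\tau_K$ are linearly independent.*

*Proof.* The function $v\cdot X$ determines $v$. Its jumps give the changes of the $c_i$, since $w_i\ne0$, and the jumps of its slope give the changes of the $w_i$; the offset follows. By counting dimensions, $Y=v\cdot X/f'$ ranges over all functions that are affine on each of the $K$ arcs between kinks.

Suppose $\sum_ia_i\tau_i=0$, and put $\nu=\sum_ia_i\sum_{k\ge1}\delta_{x_k^i}/P_{k-1}^i$. The jump of $Y$ at $c_i$ is $\Delta_i\,v\cdot X_0^i$, so for every such $Y$,

$$\sum_i\frac{a_i}{\Delta_i}\big(Y(c_i+)-Y(c_i-)\big)+\int Y\,d\nu=0.\tag{19}$$

Take $Y$ to be the indicator of each arc in turn. This shows that there is a function $q$ on the circle with $Dq=\nu$ and $q(c_i)=a_i/\Delta_i$. Then

$$D\mathcal Lq=f_*\Big(\nu/f'+\sum_ia_i\delta_{c_i}\Big)=\nu.$$

Since $\mathcal L$ preserves integrals, $\mathcal Lq=q$.

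Next take $Y$ of slope one on every arc. Eq. 19 and $\int D(qY)=0$ give $\int q=0$. Lemma 1(ii) now forces $q=0$, so every $a_i=0$. □

From here on, constants may depend on a fixed typical $\theta$. With $L=\log(1/\delta)$ and $T=T_i(\delta)$, Eq. 16 gives

$$T\sim L/\lambda,\qquad P_T^i\asymp L^{-3}\delta^{-1}.\tag{20}$$

It also keeps $x_1^i,\dots,x_T^i$ at a distance of order at least $L^{-2}$ from the kinks. An orbit within $O(L^{-3})$ of these points therefore visits the same arcs.

**Lemma 5 (Following an orbit).** *Let $\theta$ be typical and $\delta$ small, and drop the index $i$.*

*(i) Let $\hat\theta=\theta+v$ with $|v|_\infty\le\delta$, and put $z_n=f^{n-1}(x_1+\tau\cdot v)$. Then*

$$z_n=x_n+P_{n-1}\,\tau\cdot v\quad(1\le n\le T),\qquad|\hat x_n-z_n|\le C\delta\Lambda^{(n-T)_+}\quad(n\ge1).$$

*(ii) Let $y_{k+1}=x_{k+1}$ and $y_{n+1}=f(y_n)+\sigma\zeta_n$. For small $\sigma$ and $k<n\le T_i(\sigma)$,*

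$$y_n-x_n=\sigma\sum_{k<j<n}\zeta_j\,P_{n-1}/P_j=O(\sigma P_{n-1}).$$

*Proof.* The formulas for $z_n$ and $y_n$ follow by induction. The displacements they give are small enough to keep the orbit on the same arcs, where $f$ is affine.

Put $e_n=\hat x_n-x_n$. On each arc the loop is affine in $s$ and polynomial in $\theta$. Thus $e_1=v\cdot X_0+O(\delta^2)$. As long as $n\le T$ and $|e_n|\le C\delta P_{n-1}$,

$$e_{n+1}=f'(x_n)e_n+v\cdot X_n+O(\delta|e_n|+\delta^2).$$

Dividing by $P_n$ and summing gives $e_n/P_{n-1}=\sum_{k<n}v\cdot X_k/P_k+O(n\delta^2)$, which continues the induction up to $T$. Both $P_{n-1}\sum_{k\ge n}|v\cdot X_k|/P_k$ and $P_{n-1}n\delta^2$ are $O(\delta)$ there. Hence $|\hat x_n-z_n|\le C\delta$ for $n\le T$. Each later step multiplies this distance by at most $\Lambda$ and adds $O(\delta)$. □

We shall use two reductions.

**Resampling.** If $\theta$ is random and $\hat\theta=\theta+\delta U$, the law of $\hat\theta$ tends to that of $\theta$ in total variation, by continuity of translations in $L^1$. We may therefore compute limiting probabilities at $\hat\theta$, conditionally on a typical $\theta$. By Lusin's theorem, any fixed measurable function of $\hat\theta$ tends in probability to its value at $\theta$. Both facts also hold for deterministic shifts.

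**Boxes.** By Lemma 4, the vector $(\tau_i\cdot U)_i$ has a density on $\mathbb R^K$ that does not depend on $\delta$. Up to an arbitrarily small error in total variation, its law is a finite mixture of uniform laws on boxes inside its support. In limit statements about the orbits $z^i$ we may therefore take these orbits independent, with $z_{T_i}^i$ uniform on an interval of length $\asymp L^{-3}$.

### B.3 Proof of Theorem 1

In this subsection constants may depend on $\gamma$. When $\gamma\Lambda_{\min}>1$, let $\mathcal H$ be the set of functions on $\mathbb R$ with Lipschitz constant at most $\operatorname{Lip}(r)/(\gamma\Lambda_{\min}-1)$. For $\ell\in\mathcal H$,

$$\ell^+=\gamma^{-1}(\ell-r)\circ f^{-1}\in\mathcal H,\qquad V-\ell=\gamma\,(V-\ell^+)\circ f.\tag{21}$$

**Lemma 6 (The value avoids Lipschitz graphs).** *If $\gamma\Lambda_{\min}>1$, then*

$$\Xi(\epsilon)=\sup_{\ell\in\mathcal H}\operatorname{Leb}\{s\in[0,1]:|V(s)-\ell(s)|\le\epsilon\}\longrightarrow0\qquad(\epsilon\to0).$$

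*Proof.* Otherwise the Arzelà–Ascoli theorem gives an $\ell\in\mathcal H$ that agrees with $V$ on a set $E$ of positive measure. Given $\eta>0$, choose an interval of which $E$ fills a fraction at least $1-\eta$. Push its uniform law forward on $\mathbb R$ until the density $q$ has variation at most $C_1+1$, as Eq. 14 allows. By Eq. 21, $V$ agrees with a member of $\mathcal H$ outside a set of $q$-mass at most $\eta$.

Cut $\mathbb R$ into intervals $I$ of length $l=1/(2C_1+2)$. Since $\sum_Il\inf_Iq\ge1/2$, the exceptional set fills a fraction at most $2\eta$ of one of them. Translate that interval by an integer and let $\eta\to0$ along a subsequence. By continuity, $V$ agrees with a member of $\mathcal H$ on a whole interval of length $l$.

Eq. 21 carries this property to the images of the interval, whose lengths tend to infinity. So $V$ is Lipschitz, which contradicts Lemma 2(i). □

*Proof of Theorem 1.* **Part (a).** By Eq. 4,

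$$|g-G|\le C\|V_\sigma-V\|_\infty\le C\sum_n\gamma^n\min(1,\sigma\Lambda^n)\le C\sigma^\alpha.$$

**Part (b).** Let $\theta$ be typical, and put

$$R_k^i=\gamma^{k+1}V(x_{k+1}^i),\qquad R_{k,\sigma}^i=\gamma^{k+1}V_\sigma(x_{k+1}^i),\qquad S=T_i(\sigma).$$

Since $\gamma^nP_n^i$ grows geometrically, Lemma 5(ii) gives, for every $k$,

$$|R_{k,\sigma}^i-R_k^i|\le C\sum_{n\le S}\gamma^n\sigma P_n^i+C\gamma^S\le C\gamma^S=\sigma^{\alpha_1+o(1)}.$$

The weights $|X_k^i|/P_k^i$ are summable, so this bounds the atomic part of the error in Eqs. 4 and 5. The other part is $-\gamma\int q(V_\sigma-V)$ with $q=\mathcal L(pX'/f')$. By Lemma 1(iii) it is $O(\sum_n\gamma^nn\sigma)=O(\sigma)$, and $\alpha_1<1$.

**Part (c): reduction.** Fix $\varepsilon>0$ and put $\delta=\sigma^{1+\varepsilon}$, $L=\log(1/\delta)$, $T_i=T_i(\delta)$ and $\hat\theta=\theta+\delta U$. By resampling, part (b) and the continuity of $\alpha_1$, it suffices to prove the following for typical $\theta$ and every sufficiently small $\eta>0$:

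$$\mathbb P_U\big(|\hat g_b-\hat G_b|\le\delta^{\alpha_1+\eta}\big)\to0.\tag{22}$$

The offset components of $X$ and of every $X_k^i$ equal one. With $a_k^i=p(c_i)\Delta_i/P_k^i$, Proposition 1 reads

$$G_b=-\sum_{i,k}a_k^iR_k^i,\qquad g_b=-\sum_{i,k}a_k^iR_{k,\sigma}^i.\tag{23}$$

The same holds at $\hat\theta$ for almost every $U$.

**The coefficients hardly move.** By Lemma 5(i) the orbits at $\theta$ and $\hat\theta$ visit the same arcs up to $T_i$. Hence $\hat P_k^i/P_k^i=1+O(k\delta)$ for $k\le T_i$. By Eq. 20, the coefficients with $k\ge T_i$ have total size $O(L^3\delta)$ at both parameters.

On an arc around $c_i$ of length $\asymp L^{-2}$, the densities $p$ and $\hat p$ jump only at orbit points beyond the separation times. Both therefore have variation $O(L^3\delta)$ on it. Lemma 1(iii) gives $\|\hat p-p\|_1=O(\delta)$, so $\hat p(\hat c_i)-p(c_i)=O(L^3\delta)$.

In Eq. 23 at $\hat\theta$ we may thus keep only $k<T_i$ and use the coefficients of $\theta$, with an error $O(L^3\delta)$.

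**The gradient moves with the value.** For $k<T_i$, the difference $R_0^i-R_k^i=\sum_{n=1}^k\gamma^nr(x_n^i)$ changes by $O(\delta P_k^i)$. Multiplied by $a_k^i$ and summed over $k$, this contributes $O(L\delta)$. Lemma 5(i) also gives

$$\hat R_0^i=\gamma V(z_1^i)+O\big(\delta+\gamma^{T_i}\delta^\alpha\big).$$

Put $a^i=\sum_{k<T_i}a_k^i$. Its terms have one sign and $p\ge1-\gamma$, so $|a^i|$ is bounded away from zero. For small $\eta$,

$$\hat G_b=\text{const}-\gamma\sum_ia^iV(z_1^i)+O(\delta^{\alpha_1+2\eta}),\tag{24}$$

where the first term does not depend on $U$.

**The update moves less.** Fix $i$ and $k<T_i$, and recall that $S=T_i(\sigma)\le T_i$. Compare the noisy orbits $y_n$ and $\hat y_n$ that start at $x_{k+1}$ and $\hat x_{k+1}$.

For $k<n\le S$, drive them with the same noises. They start $O(\delta P_k)$ apart and stay on the arcs of $x_n$, so $|\hat y_n-y_n|\le C\delta P_n$. These steps change $R_{k,\sigma}$ by at most $C\delta\gamma^SP_S\le C\gamma^S\delta/\sigma$.

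For $n>\max(S,k)$ we use

$$|\mathbb E\,r(\hat y_n)-\mathbb E\,r(y_n)|\le C(P_k+n)\,\delta/\sigma.$$

At $n=k+1$ this follows from the initial distance. At step $k+2$ the two laws are translates by $O(\delta P_k)$ of a density with variation $O(1/\sigma)$. Each later transition adds $O(\delta/\sigma)$ to their total variation distance, which proves the bound.

Summing with the weights $\gamma^n|a_k^i|$ gives

$$|\hat g_b-g_b|\le CL\,\frac\delta\sigma\max_i\gamma^{T_i(\sigma)}+CL^3\delta\le\sigma^{\alpha_1+\varepsilon-o(1)}.\tag{25}$$

Since $\alpha_1+\varepsilon>(1+\varepsilon)\alpha_1$, this is $O(\delta^{\alpha_1+2\eta})$ for small $\eta$.

**Cancellation is unlikely.** Use Eqs. 24 and 25, reduce to a box, and condition on all the orbits $z^i$ but one. It remains to show that $\mathbb P(|V(z_1)-c|\le C\delta^{\alpha_1+\eta})\to0$, uniformly in the number $c$.

On the real line $z_T$ has a density of variation $O(L^3)$. By Eq. 14, at some step $n=T+O(\log L)$ the density of $z_n$ has variation at most $C_1+1$. Its suprema over the unit intervals then sum to at most $C_1+2$. Iterating Eq. 21 from the constant $c$ gives

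$$V(z_1)-c=\gamma^{n-1}(V-\ell)(z_n)\qquad\text{for some }\ell\in\mathcal H.$$

As $\gamma^n=\delta^{\alpha_1+o(1)}$, the probability is at most $(C_1+2)\,\Xi(\delta^{\eta/2})$ for small $\delta$. Lemma 6 gives Eq. 22. □

### B.4 Proof of Corollary 1

Suppose the constants exist. Consider the open set of ReLU actors with $|\mu_\theta'|<\varepsilon$ and $\log(1/\gamma)/\log\Lambda_{\min}<\min(1,\beta)$. It contains all actors with small enough weights and is invariant under changes of the offset.

Mollify such an actor in $s$ with an even kernel of compact support. This keeps the bound on its slope. Integrating the assumed inequality over the offset gives, for the mollified actor,

$$\Big|(1-\gamma)\big(J(b_2)-J(b_1)\big)-\int_{b_1}^{b_2}g_b\,db\Big|\le C\sigma^\beta|b_2-b_1|.$$

Fix $\sigma$ and let the width of the kernel tend to zero. The returns converge. Each $\mathcal L^n1$ converges outside a finite set, hence in $L^1$ by Scheffé's lemma, and so $\mathcal Lp$ converges in $L^1$. The functions $V_\sigma$ converge uniformly with bounded Lipschitz constants. Therefore $g_b=\gamma\int\mathcal Lp\,V_\sigma'\,ds$ converges boundedly.

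The displayed inequality thus holds for the ReLU actor. Differentiating gives $|g_b-G_b|\le C\sigma^\beta$ almost everywhere, for each $\sigma\le\sigma_0$. This contradicts Theorem 1(c), since $\alpha_1<\beta$. □

## C Proofs of Section 4

### C.1 Proof of Proposition 2

Let $\theta$ be typical. Since $\omega$ has total mass zero, we may replace $V_\sigma$ in Eq. 4 by

$$\tilde V_\sigma=V_\sigma-\frac{\bar r_\sigma}{1-\gamma},\qquad\bar r_\sigma=\int rh_\sigma\,ds,$$

and likewise at $\sigma=0$. Lemma 1(ii) gives $|\int q\tilde V_\sigma|\le C\|q\|$, uniformly in $\gamma$ and $\sigma$. Since $\|p\|\le C$, the absolutely continuous part of $\omega$ contributes $O(1)$.

**The gradient.** Drop the index $i$. The atom at $x_k$ reads

$$\gamma^{k+1}\tilde V_0(x_{k+1})=\sum_{n\ge1}\gamma^n\big(r(x_n)-\bar r\big)+O(k).$$

Its weight $X_k/P_k$ is $O(\Lambda_{\min}^{-k})$. Summing over $k$ gives the first line of Eq. 8.

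**The update.** Let $L=\log(1/\sigma)$ and $T=T_i(\sigma)$. By the same summation, it suffices to show

$$\gamma^{k+1}\tilde V_\sigma(x_{k+1})=\sum_{n=1}^T\gamma^n\big(r(x_n)-\bar r\big)+O(k+\log L).\tag{26}$$

Suppose a noisy orbit has, at some step, a density of norm at most $H$. By Lemma 1(ii), its centred expected rewards from then on have total size at most $C\sum_j\min(1,H\kappa^j)=O(1+\log H)$.

First let $k+2\le T$. By Lemma 5(ii), $\sum_{k<n\le T}|y_n-x_n|=O(1)$, and by Lemma 1(iii), $T|\bar r_\sigma-\bar r|=O(1)$. The steps up to $T$ therefore give the sum in Eq. 26 up to $O(k+1)$. The state $y_T$ contains the independent summand $\sigma\zeta_{k+1}P_{T-1}/P_{k+1}$, so its density has norm $O(L^3\Lambda^k)$. The later steps give $O(k+\log L)$.

If $k+2>T$, the density of $y_{k+2}$ has norm $O(1/\sigma)$. The left side of Eq. 26 and the sum on the right are then both $O(L)=O(k)$. □

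### C.2 The orbits become independent Brownian motions

Work in the limit of Eq. 7, and put $N=1/\log(1/\gamma)$ and $t_*(\theta)=u/\lambda(\theta)$. Then $\gamma^n=e^{-n/N}$ and $\rho=e^{-t_*}$. At a typical parameter, Eq. 20 gives

$$T_i(\sigma^\beta)/N\to\beta t_*\qquad(\beta>0).\tag{27}$$

Define a continuous path $W_N$ in $\mathbb R^K$ by linear interpolation of

$$W_N^i(n/N)=N^{-1/2}\sum_{k=1}^n\big(r(x_k^i)-\bar r\big).$$

We may assume that the density of $\theta$ is bounded and has compact support in $\Theta$. Indeed, truncating and renormalising changes the law arbitrarily little in total variation and preserves Definition 1.

**Lemma 7 (Joint invariance principle).** *Let $\xi$ be a rule of resolution $\sigma$, possibly constant. The triples $(\theta,\xi,W_N)$ are tight for locally uniform convergence of paths. Every limit has the form $(\theta,\xi,\Sigma(\theta)B)$, where $B$ is a standard Brownian motion in $\mathbb R^K$ independent of $\theta$. The increments of $B$ after $t_*$ are independent of $(\theta,\xi,B|_{[0,t_*]})$.*

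*Proof.* **Tightness.** Eq. 17 gives $\mathbb E|W_N(t')-W_N(t)|^4\le C|t'-t|^2$, so Kolmogorov's criterion applies. Let $(\theta,\xi,W)$ be a limit along a subsequence. The law of $\theta$ is fixed, so convergence also holds jointly with any fixed measurable function of $\theta$.

**One short increment.** Choose $\varepsilon_1>0$ with $\varepsilon_1<\lambda/(8\log\Lambda)$ on the support of $\theta$, and fix $0<t_0<t<t'\le(1+\varepsilon_1)t$. Let $\Phi$ be a bounded, uniformly continuous function of $(\theta,\xi,W|_{[0,t_0]})$ that does not depend on $\xi$ where $t_*\ge t_0$. We claim that, for $y\in\mathbb R^K$,

$$\mathbb E\big[\Phi\,e^{\mathrm iy\cdot(W(t')-W(t))}\big]=\mathbb E\big[\Phi\,e^{-\Sigma^2|y|^2(t'-t)/2}\big].\tag{28}$$

The function $t_*$ is continuous. By a finite partition of unity in $\theta$, we may assume that a single number $\beta$ satisfies

$$t_0<\beta t_*<t<t'<(1+2\varepsilon_1)\beta t_*$$

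on a neighbourhood of the support of $\Phi$. If $\Phi$ depends on $\xi$ anywhere, then $t_*<t_0$ there, which forces $\beta>1$.

Resample with $\delta=\sigma^\beta$, put $L=\log(1/\delta)$, and condition on a typical $\theta$. By Eq. 27, the separation times fall between $t_0N$ and $tN$, at distances of order $N$ from both. Lemma 1(iii) shows that $N$ times the change of $\bar r$ tends to zero. Lemma 5(i) then gives $\hat W_N-W_N\to0$ uniformly on $[0,t_0]$. With Definition 1, the values of $\Phi$ at $\hat\theta$ and at $\theta$ differ by $o(1)$ in probability.

For $n\le t'N+1$, the choice of $\varepsilon_1$ and Lemma 5(i) give $|\hat x_n^i-z_n^i|\le\delta^{1/2}$. The increment of $\hat W_N$ may therefore be computed along the orbits $z^i$ of the fixed loop $f$.

Reduce to a box. These orbits are then independent, with densities of norm $O(L^3)$ at their separation times. By Lemma 1(ii), their densities at step $\lceil tN\rceil$ tend to $h$. Lemma 2(iii) shows that the conditional characteristic function of the increment tends to $e^{-\Sigma^2|y|^2(t'-t)/2}$. Dominated convergence in $\theta$ gives Eq. 28.

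**All increments.** Let $\mathcal F_t$ be generated by $\theta$, $W|_{[0,t]}$ and $\xi\mathbf 1_{\{t_*<t\}}$. Let $t_0\uparrow t$ in Eq. 28. Since $W$ is continuous, the law of $W(t')-W(t)$ given $\mathcal F_t$ is $\mathcal N(0,\Sigma^2(t'-t)I)$.

Chaining short increments extends this to all $0<t<t'$, and continuity extends it to $t=0$. Thus $B=W/\Sigma$ is a Brownian motion for $(\mathcal F_t)$. The time $t_*$ is $\mathcal F_0$-measurable, and $\xi$ is known at $t_*+\epsilon$ for every $\epsilon>0$. The Markov property at that time, with $\epsilon\to0$, gives the last assertion. □

### C.3 Proofs of Theorems 2, 3 and 4

*Proof of Theorem 2.* Lemma 1(ii) gives $\|p-h\|\le C(1-\gamma)$, so $p(c_i)\to h(c_i)>0$. The remainders in Eq. 8 are $o(\sqrt N)$. Up to a factor $1+O(1/N)$, the sums in Eq. 8 divided by $\sqrt N$ equal

$$\int_0^\infty e^{-t}\,dW_N^i(t)\qquad\text{and}\qquad\int_0^{T_i(\sigma)/N}e^{-t}\,dW_N^i(t).$$

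After integration by parts, an integral over a finite interval is a continuous function of the path and of the endpoint. The tail of the infinite integral is uniformly small, because $\mathbb E|W_N(t)|\le C\sqrt t$. Also $1-\gamma^2\sim2/N$.

Lemma 7 and Eq. 27 now give Eq. 9, with

$$\sqrt{1-\rho^2}\,Z=\sqrt2\int_0^{t_*}e^{-t}dB,\qquad\rho Z'=\sqrt2\int_{t_*}^\infty e^{-t}dB.$$

The $i$-th column of $A$ is $-\Sigma\,h(c_i)\Delta_i\tau_i$, and the rank is $K$ by Lemmas 2 and 4.

The offset component of each $\tau_i$ is at least one, so the corresponding row of $A$ is not zero. After division by its norm, the limit of $\sqrt{1-\gamma^2}\,(g_b,G_b)$ is

$$\big(\sqrt{1-\rho^2}\,Z_1,\ \sqrt{1-\rho^2}\,Z_1+\rho Z_2\big),\tag{29}$$

where $Z_1,Z_2$ are standard Gaussians, independent of each other and of $\theta$. The vectors $(1,0)$ and $(\sqrt{1-\rho^2},\rho)$ make the angle $\arcsin\rho$. By rotational symmetry, their scalar products with $(Z_1,Z_2)$ differ in sign with probability $\arcsin(\rho)/\pi$. This is Eq. 10.

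Finally, $\mathbb P(g\cdot G<0)$ tends to

$$\mathbb P\big(\sqrt{1-\rho^2}\,|AZ|^2+\rho\,AZ\cdot AZ'<0\big).$$

Given $\theta$ and $Z\ne0$, the product $AZ\cdot AZ'$ is a non-degenerate centred Gaussian. The probability is therefore positive, and it tends to $1/2$ as $u\to0$. □

*Proof of Theorem 3.* **The bound.** Pass to a subsequence that attains the lower limit and along which the triple of Lemma 7 converges. In Eq. 29, $Z_2$ is independent of $(\theta,\xi,Z_1)$. Given these three variables, the probability of a wrong sign is

$$\mathbb P\big(\mathcal N(0,1)>\xi Z_1\sqrt{1-\rho^2}/\rho\big).$$

It is smallest when $\xi=\operatorname{sign}Z_1$, and for that choice its mean is the right side of Eq. 10.

**The update has resolution $\sigma$.** The proof of Theorem 2 shows that

$$N^{-1/2}g_b=-\sum_ih(c_i)\Delta_i\,(\tau_i\cdot e_b)\int_0^{t_*}e^{-t}dW_N^i+o(1)$$

in probability. By resampling, the same holds at $\hat\theta=\theta+\sigma^\beta U$. The coefficients and $t_*$ change by $o(1)$ in probability.

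For $\beta>1$, Lemma 5(i), Lemma 1(iii) and Eq. 27 give $\hat W_N-W_N\to0$ uniformly on $[0,(1+\beta)t_*/2]$. With tightness, $N^{-1/2}(\hat g_b-g_b)\to0$ in probability. The limit law of $N^{-1/2}g_b$ has no atom at zero, so the two signs agree with probability tending to one. □

*Proof of Theorem 4.* Let $\hat\theta=\theta+te_b$, so that $\hat f=f+t$, and put $\bar V(y)=t^{-1}\int_{y-t}^yV$. Exchange the two parameters in Eq. 15 and apply Eq. 11:

$$(1-\gamma)\frac{\hat J-J}{t}=\gamma\int\hat p\;\bar V'\circ\hat f\,ds=-\sum_{i}\sum_{k\ge0}\frac{\hat p(c_i)\Delta_i}{\hat P_k^i}\,\gamma^{k+1}\Big(\bar V(\hat x_{k+1}^i)-\frac{\bar r}{1-\gamma}\Big).$$

The last step uses Eq. 5 at $\hat\theta$, which holds almost surely, and the zero total mass of $\hat\omega$.

Let $L=\log(1/\sigma)$ and $T=T_i(\sigma)$. The number $\bar V(\hat x_{k+1})$ is the mean return of the noiseless loop $f$, started uniformly on an arc of length $\sigma$ with endpoint $\hat x_{k+1}$.

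For $k<T$, Lemma 5(i) places this arc within $O(\sigma P_k)$ of $x_{k+1}$. Its images stay within $O(\sigma P_{n-1})$ of $x_n$ up to step $T$, where the density has norm $O(L^3\Lambda^k)$. For $k\ge T$ the initial density has norm $O(1/\sigma)$. These are the facts used to prove Eq. 26, and the same proof gives

$$(1-\gamma)\frac{\hat J-J}{t}=-\sum_i\hat p(c_i)\Delta_i\,(\hat\tau_i\cdot e_b)\sum_{n=1}^{T_i(\sigma)}\gamma^n\big(r(x_n^i)-\bar r\big)+O(\log L).$$

By resampling and the bound $\|\hat p-\hat h\|\le C(1-\gamma)$, the coefficients differ from those of $g_b$ in Eq. 8 by $o(1)$ in probability. The inner sums are $O(\sqrt N)$ in probability. The left side therefore differs from $g_b$ by $o(\sqrt N)$ in probability. Since the limit law of $N^{-1/2}g_b$ has no atom at zero, the ratio tends to one. □
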